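# Returns to Scale in Online Learning for Traffic Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of a navigation platform depends on the number of its users. In each of $T$ stages, the platform routes a random number of travelers, of order $N$, through a congested network with unknown affine edge costs. Each traveler reports a noisy travel time for every edge taken. The standard analysis of optimism bounds the regret per traveler, relative to socially optimal routing, by $\tilde O(1+\sqrt{T/N})$. We show that the network topology decides whether this can be improved. With one origin-destination (o-d) pair, the minimax regret is $\tilde\Theta(1+\sqrt{T/N^3})$ if the network is series-parallel, and $\tilde\Theta(1+\sqrt{T/N})$ otherwise. With any number of o-d pairs, we characterize the networks that always admit the faster rate by the absence of a generalized Wheatstone bridge. One algorithm attains both rates, and in every network it attains the faster rate for almost every vector of cost slopes.

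**Keywords:** Online learning, Traffic networks, Series-parallel networks, Minimax regret

## 1. Introduction

A navigation platform obtains its data from the travelers it routes. More users provide more data, but they also impose more congestion on each other. Gollapudi et al. (2023) introduced a model with both effects, in which the number of observations of an edge equals its load, and argued that larger platforms learn faster. Their bound for socially optimal routing is proportional to $\sqrt T$ divided by the number of travelers. However, it also contains powers of the edge capacities, which must grow with that number, so the benefit of size remains undetermined. *How much does a platform gain from having more users, and is the gain the same in every network?*

We consider their model with indivisible travelers, any number of o-d pairs, and demands of order $N$ that fluctuate from stage to stage. After $T$ stages the platform has observed about $NT$ trips, which suggests regret $\sqrt{T/N}$ per traveler.

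We show that this rate can be too large by a factor of $N$. With one o-d pair, the minimax regret is, up to logarithmic factors,

$$1+\sqrt{T/N^{3}}\ \text{ in series-parallel networks},\qquad 1+\sqrt{T/N}\ \text{ in all other networks}$$

(Theorems 7 and 8). Thus the regret stays polylogarithmic for about $N^3$ stages in the first case, and for about $N$ stages in the second.

The difference comes from the slopes of the cost functions. Socially optimal routing depends on the slopes, and a slope can be learned only if the load on its edge varies. Fluctuating demand usually provides this variation for free. The exception is an edge, such as the middle edge of a balanced Wheatstone bridge, whose optimal load does not respond to demand. We give a combinatorial description of these *Wheatstone edges* for any number of o-d pairs, and prove that they are the only obstruction to the faster rate.

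Our algorithm applies the optimistic rule of Abbasi-Yadkori et al. (2011) edge by edge. It is known that random contexts can replace exploration (Bastani et al. (2021)), and that optimism has bounded or polylogarithmic regret when the features of optimal actions span the space and a gap or margin condition holds (Hao et al. (2020); Papini et al. (2021)). Our analysis differs from that literature in three respects:

(1) Exact ties between routing strategies may occur with constant probability, and an edge may be used rarely or never. We therefore have neither a gap nor a uniform spanning condition. We derive the variation that we need from the network, at every level of load (Lemmas 9 and 10).

(2) We never show that the platform identifies the optimal strategy. We show that in every stage, either its loads are varied enough to reveal a slope, or its regret is already large enough to absorb the error in that slope. This gives an inequality between regret and information, in the spirit of Russo and Van Roy (2016).

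(3) Our lower bound rotates a cost function about the optimal load, as with the uninformative prices of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Here one load must be uninformative for all demands at once. The bound must also hold when the rotation moves the optimum by less than one traveler, for which we use a lattice construction (Lemma 11).

The closest topological result is due to Macault et al. (2022). They consider myopic Bayesian travelers who play an equilibrium and observe costs without noise. Learning occurs in series-parallel networks if demand can approach capacity, and can fail elsewhere because some edge is never used. Our lower bound holds against every algorithm, and the difficult edge carries a constant fraction of the optimal traffic in every stage. Cui et al. (2022) study bandit learning in congestion games with a different objective, the equilibrium gap.

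More broadly, series-parallel networks are central to electrical network theory (Duffin (1965)) and to Braess's paradox (Milchtaich (2006); Chen et al. (2016)). The dependence of flows on demand is studied by Klimm and Warode (2022) and Cominetti et al. (2023). Lemmas 3 and 4 adapt classical facts from these areas.

Finally, we give two examples showing that, with several o-d pairs, the rate cannot be found by examining each pair separately.

## 2. The Model

Consider a directed network with edge set $E$ and a set $I$ of o-d pairs. The routes of pair $i$ are the simple paths from its origin to its destination. They form a nonempty set $\mathcal R_i$, and $\mathcal R$ is the disjoint union of these sets. We assume that every edge lies on a route and that some pair has at least two routes.

We identify a route with its indicator vector in $\mathbb R^E$. A route flow $q\in\mathbb R^{\mathcal R}$ induces the loads $Aq=\sum_r q_r r$ and serves the demands $(Pq)_i=\sum_{r\in\mathcal R_i}q_r$. For a demand vector $n$, the fractional and integral load sets are

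$$X(n)=\{Aq: q\ge0,\ Pq=n\},\qquad W(n)=\{Aq: q\in\mathbb Z_{\ge 0}^{\mathcal R},\ Pq=n\}.$$

Fix $K\ge2$ and a box $D=\prod_i[\underline d_i,\bar d_i]$ with $0<\underline d_i<\bar d_i$ and $\sum_i\bar d_i\le1$. The demands $n^1,\dots,n^T$ are i.i.d. on $D_N=ND\cap\mathbb Z^I$, and every point of $D_N$ has probability within a factor $K$ of $1/|D_N|$. The mean travel time of edge $e$ at load $w_e$ is

$$\ell_e(w_e)=a_e+b_ew_e/N,\qquad \theta_e=(a_e,b_e)\in[1/K,K]^2 .$$

The scaling by $N$ keeps travel times bounded as the population grows. Capacity constraints do not bind.

In stage $t$ the platform observes $n^t$ and chooses $w^t\in W(n^t)$. Each of the $w^t_e$ travelers on edge $e$ then reports $\ell_e(w_e^t)$ plus independent, centered, 1-sub-Gaussian noise. The parameters $\theta_e$ are unknown.

Let $C(w)=\sum_e w_e\ell_e(w_e)$ be the total travel time. Given the demand $n$, let $\Delta(w)=C(w)-\min_{W(n)}C$. The expected regret per traveler and the expected total regret are

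$$R=\mathbb E\sum_{t=1}^T\frac{\Delta(w^t)}{\sum_i n_i^t},\qquad U=\mathbb E\sum_{t=1}^T\Delta(w^t).$$

The first is the expectation of the regret of socially optimal routing in Gollapudi et al. (2023). It is within a constant factor of $U/N$.

Throughout, $c\ge1$ denotes a constant that may change from line to line. It depends only on the network, $D$, $K$, and the number $\kappa_0$ in statements that mention it. We assume that $N$ exceeds such a constant, while $T\ge1$ is arbitrary. We write $b\circ x=(b_ex_e)_{e\in E}$ and $\langle x,y\rangle_b=\sum_e b_ex_ey_e$, with norm $\|\cdot\|_b$.

We next define the property that governs the regret. A set $S\subseteq\mathcal R$ is a *shortest-route family* if, for some positive edge lengths, it consists of all shortest routes of all pairs. Let $E_S$ be the set of edges on its routes. The *reroutings* of $S$ form the space $L_S=\{Aq:q\in\mathbb R^S,\ Pq=0\}$. A *neutral toll* for $S$ is a vector $z\in\mathbb R^E$ whose sum along each route of $S$ is zero.

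**Definition 1** *An edge $e$ is a Wheatstone edge if some shortest-route family has a rerouting $y$ and a neutral toll $z$ such that $y_e\ne0$ and $\operatorname{sgn}y_f=\operatorname{sgn}z_f$ for all $f\neq e$. Here $\operatorname{sgn}0=0$.*

This definition does not involve the cost parameters. To relate it to them, fix $b>0$ and let $J_Sd$ be the minimizer of $\|\cdot\|_b$ on $\{Aq:q\in\mathbb R^S,\ Pq=d\}$. Equivalently, $J_Sd$ is the point of this affine space that is $b$-orthogonal to $L_S$. The map $J_S$ is linear, and its entries are continuous rational functions of $b$ with rational coefficients. Define

$$\kappa(b)=\min_S\ \min_{e\in E_S}\ \max_{i\in I}\ |(J_S)_{ei}|,$$

where $S$ ranges over the shortest-route families. All lemmas are proved in Appendix A.

**Lemma 2** *(i) An edge $e$ is a Wheatstone edge if and only if row $e$ of $J_S$ vanishes for some $b>0$ and some $S$ with $e\in E_S$. In that case $b$ can be taken rational, and some $y\in L_S$ has $y_e\ne0$.*

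*(ii) In every network, $\kappa(b)>0$ for almost every $b$. If there is no Wheatstone edge, then $\kappa$ is bounded away from zero on $[1/K,K]^E$.*

A network with one o-d pair is *series-parallel* if it is obtained from single edges by series and parallel compositions.

**Lemma 3** *A network with one o-d pair has no Wheatstone edge if and only if it is series-parallel.*

Let $x(n)$ be the unique minimizer of $C$ on $X(n)$. The next lemma shows that $J_S$ is the response of $x(n)$ to demand, and that any strategy with small regret is close to $x(n)$.

**Lemma 4** *Let $a>0$ and $b\in[1/K,K]^E$.*

*(i) For $w\in X(n)$, $\|w-x(n)\|_b^2/N\le C(w)-C(x(n))$. For $w\in W(n)$, the right side is at most $\Delta(w)+c/N$.*

*(ii) There are vectors $v_S$, independent of $n$, such that for every $n>0$ there is a shortest-route family $S$ with $x(n)=J_Sn+v_S$ and $x(n)$ supported on $E_S$. Moreover, $x(\cdot)$ is $c$-Lipschitz.*

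## 3. Algorithm and Computation

We first introduce the estimates. Let $\phi(w)=(1,w/N)^\top$ and

$$V_e^t=\mathrm{Id}+\sum_{j<t}w_e^j\,\phi(w_e^j)\phi(w_e^j)^\top,\qquad \hat\theta_e^t=(V_e^t)^{-1}\sum_{j<t}Y_e^j\,\phi(w_e^j),\tag{1}$$

where $Y_e^j$ is the sum of the reports on edge $e$ in stage $j$. Set

$$\sigma_e^t(w)=\|\phi(w)\|_{(V_e^t)^{-1}},\qquad \beta=\sqrt2K+\sqrt{2\log\big(|E|T(1+NT)\big)}.$$

The analysis uses three further quantities:

$$\gamma_e^t=\|(0,1/N)^\top\|_{(V_e^t)^{-1}},\qquad u_e^t=\frac{N(V_e^t)_{12}}{(V_e^t)_{11}}\in[0,N],\qquad \iota_e^t=\min\{1,\ w_e^t\,\sigma_e^t(w_e^t)^2\}.$$

These are the uncertainty of the slope, the load at which the travel time is best known, and the information gained in stage $t$. We call stage $t$ *clean* if $\|\hat\theta_e^t-\theta_e\|_{V_e^t}\le\beta$ for every $e$. This event is determined before $n^t$ is drawn.

**Lemma 5** *With probability at least $1-1/T$, all stages are clean. Moreover, for every edge $e$,*

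$$\sigma_e^t(w)\ge\gamma_e^t|w-u_e^t|\quad\text{for all } t \text{ and } w,\qquad \sum_{t=1}^T\iota_e^t\le4\log(1+NT).$$

---

**Algorithm 1** Optimistic routing with pointwise confidence bounds

**Input:** the network, $N$, $T$, $K$. For $t=1,\dots,T$:

1. Compute (1), and set $\tilde\ell_e^t(w)=\phi(w)^\top\hat\theta_e^t-\beta\sigma_e^t(w)$ for each $e$.
2. Observe $n^t$. Choose $w^t\in\arg\min_{w\in W(n^t)}\sum_e w_e\tilde\ell_e^t(w_e)$, breaking ties by a fixed rule.
3. Route the travelers and collect their reports.

---

The algorithm uses neither the demand distribution nor $\kappa(b)$. In a series-parallel network, step 2 takes $O(|E|N^2)$ operations by the usual dynamic program, which adds value tables in a series composition and optimizes over the split in a parallel composition. We do not claim a polynomial running time in general networks.

The next lemma divides the stage regret among the edges.

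**Lemma 6** *In a clean stage, omit the index $t$, and let $w^*$ minimize $C$ on $W(n)$. Then $\Delta(w)\le\sum_e h_e$ for numbers $h_e\in[0,cN]$ that satisfy*

$$h_e\le2\beta w_e\sigma_e(w_e),\tag{2}$$

$$h_e\le2\beta\,|w_e-w_e^*|\,\big(\sigma_e(w_e)+\gamma_ew_e\big).\tag{3}$$

## 4. Regret Analysis

The following two theorems are our main results.

**Theorem 7** *In every network, Algorithm 1 has the following guarantees.*

*(a) $R\le c\,(1+\sqrt{T/N})\log(NT)$.*

*(b) If $\kappa(b)\ge\kappa_0>0$, then $R\le c\,(1+\sqrt{T/N^3})\log^2(NT)$. In particular, if the network has no Wheatstone edge, this bound holds uniformly over all cost parameters.*

**Theorem 8** *Let the noise be standard Gaussian, and let $K$ be sufficiently large in terms of the network and $D$. Consider the worst-case regret over the cost parameters of any algorithm, which may know the demand distribution.*

*(a) It is at least $(1+\sqrt{T/N^3})/c$.*

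*(b) If the network has a Wheatstone edge, it is at least $(1+\sqrt{T/N})/c$. With one o-d pair, this holds for every box $D$. With several pairs, it holds for every box in a sufficiently small neighborhood of any given positive demand vector.*

Consequently, the faster rate is attainable for all $D$ and $K$ if and only if there is no Wheatstone edge. Lemma 3 then gives the two minimax rates stated in the introduction. By Lemma 2(ii), the faster rate also holds in every network for almost every $b$, with a constant that depends on $b$.

Theorem 7(a) is the standard bound for optimism and is included for comparison. The proof of Theorem 7(b) builds on Lemmas 4–6 and on two properties of fluctuating demand. First, the optimal load cannot concentrate near any large value.

**Lemma 9** *Let $\kappa(b)\ge\kappa_0$. There are constants $\eta\in(0,1/4]$ and $u_0$ such that, for every edge $e$ and every $u\in[u_0,N]$,*

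$$\Pr\big(|x_e(n)-u|\le\eta u\big)\le K^2\Pr\big(\eta u<|x_e(n)-u|\le u/2\big).$$

Second, a good strategy rarely puts a small positive load on an edge. Such loads matter because they return few reports.

**Lemma 10** *Let $\kappa(b)\ge\kappa_0$. For every rule $n\mapsto w\in W(n)$ and every edge $e$,*

$$\mathbb E[\,1/w_e\,;\,w_e\ge1]\le N\,\mathbb E\Delta(w)+c\,(\log N)/N.$$

*Proof of Theorem 7.* Fix a clean stage and condition on the past. Then $\sigma_e(\cdot)$, $\gamma_e$ and $u_e$ are fixed, while $w$, $w^*$ and $x$ are functions of the random demand. If $w_e=0$, then $h_e=0$. If $\iota_e=1$, then $h_e\le cN\iota_e$. On the remaining event $\Omega_e=\{w_e\ge1,\ \iota_e<1\}$ we have $\sigma_e(w_e)=\sqrt{\iota_e/w_e}$.

For part (a), inequality (2) now gives $h_e\le2\beta\sqrt{N\iota_e}+cN\iota_e$. Stages that are not clean contribute at most $cN$ to $U$, by Lemma 5. The Cauchy–Schwarz inequality, Lemma 5 and $\beta^2\le c\log(NT)$ give $U\le c(\sqrt{NT}+N)\log(NT)$.

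For part (b), write $\Delta=\Delta(w)$ and define

$$\rho=1+\|w-x\|_\infty+\|w^*-x\|_\infty,\qquad \mu=N\,\mathbb E\Delta+(\log N)/N.$$

Lemma 4(i) gives a constant $c_0$ with $\rho^2\le c_0(1+N\Delta)$. Together with Lemma 10, this implies

$$\mathbb E[\rho^2/w_e\,;\,w_e\ge1]\le c\mu.\tag{4}$$

We claim that every edge satisfies

$$\mathbb Eh_e\le c\beta\sqrt{\mu\,\mathbb E\iota_e}+cN\,\mathbb E\iota_e.\tag{5}$$

Fix $e$ and omit it from the notation. It suffices to bound $\mathbb E[h;\Omega]$. By Cauchy–Schwarz and (4),

$$\mathbb E[\rho\,\sigma(w);\Omega]\le c\sqrt{\mu\,\mathbb E\iota}.\tag{6}$$

Choose a constant $B\ge\max\{4/\eta,2u_0\}$ with $(\eta B/4)^2\ge2c_0$, and let

$$F=\{w>B\rho,\ \ |w-u|<\eta w/4\}.$$

On this event the load is large, but reveals little about the slope. Outside $F$ we have $h\le c\beta\rho\,\sigma(w)$. Indeed, if $w\le B\rho$, this follows from (2). If $|w-u|\ge\eta w/4$, then $\gamma w\le4\sigma(w)/\eta$ by Lemma 5, and it follows from (3). Hence (6) bounds the contribution of $\Omega\setminus F$.

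It remains to bound $\mathbb E[h;\Omega\cap F]$, and we may assume $\Pr(F)>0$. On $F$ we have $w\le2u$, so $u\ge B/2\ge u_0$. We also have $|x-u|\le\rho+\eta w/4\le\eta u$ on $F$. By Lemma 9,

$$\Pr(F)\le K^2\Pr(F'),\qquad\text{where } F'=\{\eta u<|x-u|\le u/2\}.$$

We distinguish two cases according to how closely the algorithm follows the optimum on $F'$.

*Case 1: $\Pr(F'\cap\{\rho\le\eta u/2\})\ge\Pr(F')/2$.* On this intersection, $w\ge u/4$ and $|w-u|\ge\eta u/2$. Lemma 5 then gives $\iota\ge\eta^2s/16$, where $s=\min\{1,\gamma^2u^3\}$. Therefore

$$s\Pr(F)\le c\,\mathbb E\iota.$$

If $s=1$, then $\mathbb E[h;F]\le cN\Pr(F)\le cN\,\mathbb E\iota$. If $s<1$, then $\gamma w\le\sqrt{8s/w}$ on $F$, so Cauchy–Schwarz and (4) give

$$\mathbb E[\rho\gamma w;F]\le c\sqrt{\mu\,s\Pr(F)}\le c\sqrt{\mu\,\mathbb E\iota}.$$

With (3) and (6), this proves (5).

*Case 2: $\Pr(F'\cap\{\rho>\eta u/2\})\ge\Pr(F')/2$.* On this intersection, $\rho^2\ge2c_0$, so $N\Delta\ge\rho^2/(2c_0)\ge u^2/c$. Therefore $u^2\Pr(F)\le c\mu$. By (2) and $u\ge1$,

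$$\mathbb E[h;\Omega\cap F]\le2\beta\,\mathbb E[\sqrt{w\iota};F]\le2\beta\sqrt{2u\Pr(F)\,\mathbb E\iota}\le c\beta\sqrt{\mu\,\mathbb E\iota}.$$

This proves (5) in the second case.

Now sum (5) over the edges, and let $Z=\sum_e\mathbb E\iota_e$. We obtain

$$\mathbb E\Delta\le c\beta\sqrt{NZ\,\mathbb E\Delta}+c\beta\sqrt{Z(\log N)/N}+cNZ.$$

The first term on the right is at most $\frac12\mathbb E\Delta+\frac12c^2\beta^2NZ$. Hence every clean stage satisfies

$$\mathbb E\Delta\le c\beta^2NZ+c\beta\sqrt{Z(\log N)/N}.$$

By Lemma 5, the expected sum of $Z$ over all stages is at most $c\log(NT)$. Summing over the stages and using Cauchy–Schwarz gives

$$U\le cN\log^2(NT)+c\sqrt{T/N}\,\log^{3/2}(NT).$$

Dividing by $N$ proves the bound in (b). The uniform statement follows from Lemma 2(ii). □

For the lower bounds, we need instances in which a constant fraction of the demands have two optimal strategies. Fix a shortest-route family $S$ and a rational $b>0$. Call a box $D'$ with nonempty interior *regular* if there are a rational linear map $H:\mathbb R^I\to\mathbb R^S$ and a vector $q^0\in\mathbb R^S$ such that

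$$PH=\mathrm{Id},\qquad AH=J_S,\qquad Pq^0=0,\qquad Hd+q^0>0\ \text{ for all }d\in D'.\tag{7}$$

A rational $H$ satisfying the first two equations always exists. Given $d^0>0$, choose a positive $\bar q\in\mathbb R^S$ with $P\bar q=d^0$, and set $q^0=\bar q-Hd^0$. This shows that all boxes in a small neighborhood of $d^0$ are regular.

**Lemma 11** *Let $D'\subseteq D$ be regular, and suppose that $y_e\ne0$ for some $y\in L_S$. There are intercepts $a\in[1/c,c]^E$, a vector $v$, and a set $D^*\subseteq D_N\cap ND'$ with $|D^*|\ge|D_N|/c$ such that:*

*(i) For all $n\in ND'$, $x(n)=J_Sn+v$ and $x_e(n)\ge N/c$.*

*(ii) For all $n\in D^*$ and integers $0\le j\le N/c$, there are $w^-,w^+\in W(n)$ with*

$$\Delta(w^\pm)\le cj^2/N,\qquad w_e^+-w_e^-\ge j+1,\qquad |w_e^++w_e^--2x_e(n)|\le c.$$

*The constants depend on the network, $S$, $b$, $D$ and $D'$, but not on $K$.*

*Proof of Theorem 8.* For part (a), take two routes of one pair. Each is the unique shortest route for some positive edge lengths. Somewhere on the segment between these two length vectors, the pair has two shortest routes. This gives a family $S$ with $L_S\ne\{0\}$. Take an edge $e$ on which some rerouting is nonzero, $b=(1,\dots,1)$, and a regular box $D'\subseteq D$.

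For part (b), take $S$, $b$ and $e$ from Lemma 2(i), and let $D'=D$. With several pairs, $D$ is regular when the neighborhood is small enough. With one pair, use the choice of $S$, $b$ and $e$ in the proof of Lemma 3, for which every box is regular.

In both parts, apply Lemma 11, and let $K$ be large enough that all parameters lie in $[2/K,K/2]$. In part (b), row $e$ of $J_S$ vanishes, so $x_e(n)=v_e\in[N/c,N]$ for every $n\in D_N$. Define

$$\psi(w)=1\ \text{ in part (a)},\qquad \psi(w)=(w-v_e)/N\ \text{ in part (b)}.$$

For $0<\epsilon\le1/K$, form two further admissible instances by replacing $\ell_e$ with $\ell_e^\pm=\ell_e\mp\epsilon\psi$. Their total costs are $C^\pm(w)=C(w)\mp\epsilon g(w_e)$, where $g(w_e)=w_e\psi(w_e)$. Denote their stage regrets by $\Delta^\pm$.

The strategies in Lemma 11(ii) satisfy $g(w_e^+)-g(w_e^-)\ge(j+1)/c$. In part (b), this is because the difference equals $(w_e^+-w_e^-)(w_e^++w_e^--v_e)/N$. Thus, for $n\in D^*$ and every $w\in W(n)$,

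$$\begin{aligned}\Delta^+(w)+\Delta^-(w)&\ge2C(w)-C(w^+)-C(w^-)+\epsilon\big(g(w_e^+)-g(w_e^-)\big)\\&\ge\epsilon(j+1)/c-cj^2/N.\end{aligned}$$

Take $j=\lfloor\epsilon N/(2c^2)\rfloor$. With a new constant $c$, we obtain

$$\Delta^+(w)+\Delta^-(w)\ge\tau:=\max\{\epsilon,\epsilon^2N\}/c.\tag{8}$$

Fix an algorithm, let $\bar U$ be its worst-case total regret, and let $\pi=\Pr(n^t\in D^*)\ge1/c$. The first decision has the same law in every instance. Hence (8) with $\epsilon=1/K$ gives $\bar U\ge N/c$.

By the chain rule, the Kullback–Leibler divergence from the law of the history in the base instance to its law in either perturbed instance is

$$\mathrm{KL}=\frac{\epsilon^2}2\,\mathbb E\sum_{t=1}^Tw_e^t\,\psi(w_e^t)^2,$$

with the expectation taken in the base instance. Let $T^\pm$ count the stages with $\Delta^\pm(w^t)\ge\tau/2$. By (8), $\mathbb E[T^++T^-]\ge\pi T$. If $\mathrm{KL}\le\pi^2/8$, Pinsker's inequality bounds both total variation distances by $\pi/4$, and so $\mathbb E^+T^++\mathbb E^-T^-\ge\pi T/2$. Therefore

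$$\mathrm{KL}\le\pi^2/8\quad\Longrightarrow\quad\bar U\ge T\max\{\epsilon,\epsilon^2N\}/c.\tag{9}$$

In part (a), $\mathrm{KL}\le\epsilon^2NT/2$. Taking $\epsilon$ to be a small constant multiple of $(NT)^{-1/2}$ gives $\bar U\ge\sqrt{T/N}/c$.

In part (b), Lemma 4(i) gives

$$w_e\psi(w_e)^2\le(w_e-x_e)^2/N\le c\big(\Delta(w)+1/N\big).$$

Hence $\mathrm{KL}\le c\epsilon^2(\bar U+T/N)$. Take $\epsilon$ to be a small constant multiple of $(\bar U+T/N)^{-1/2}$, which is at most $1/K$ because $\bar U\ge N/c$. If $\bar U\ge T/N$, the second term in (9) gives $\bar U\ge NT/(c\bar U)$. Otherwise the first term gives $\bar U\ge T\sqrt{N/T}/c$. In both cases $\bar U\ge\sqrt{NT}/c$.

Combining these bounds with $\bar U\ge N/c$ and dividing by $N$ completes the proof. □

## 5. Examples with Several Origin-Destination Pairs

We first show that a Wheatstone edge can exist even when the routes of each pair form a series-parallel network. Take origin 0, destinations 6 and 7, and the eleven edges below.

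| edge | 01 | 02 | 03 | **14** | 24 | 15 | 35 | 46 | 36 | 57 | 27 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | 1 | −2 | 1 | **4** | −3 | −3 | 2 | 1 | −1 | −1 | 1 |
| $z$ | 3 | −1 | 1 | **−5** | −1 | −1 | 1 | 2 | −1 | −2 | 1 |

The routes to 6 are 0146, 0246 and 036. The routes to 7 are 0157, 0357 and 027. Each triple forms a series-parallel network, and all six routes are shortest when edge $ij$ has length $j-i$. The route flow changes $(4,-3,-1)$ and $(-3,2,1)$ give the rerouting $y$, and $z$ sums to zero along every route. Their signs agree except on edge 14, which is therefore a Wheatstone edge. A platform serving either destination alone attains the faster rate, while a platform serving both can be held to the slower one.

Adding destinations can also remove the obstruction. In an arbitrary graph, suppose that each origin has as destinations all other vertices reachable from it. Every initial part of a route in a shortest-route family $S$ then belongs to $S$, so every neutral toll vanishes on $E_S$. A rerouting as in Definition 1 would be a nonzero circulation supported on one edge, which is impossible. Hence there is no Wheatstone edge, and the faster rate holds.

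## 6. Concluding Remarks

We have shown that the benefit of a larger user population depends on the network. Without a Wheatstone edge, fluctuating demand reveals the cost slopes, and the regret per traveler at long horizons decreases as $N^{-3/2}$. With such an edge, it can decrease as slowly as $N^{-1/2}$ under every algorithm.

Our bounds are sharp in $N$ and $T$ up to logarithmic factors. We have not optimized their dependence on the network, and our constants can be exponentially large in its size or worse. For several o-d pairs, it remains open to determine the rate when a Wheatstone edge is present and the demand box is fixed and wide.

## Appendix A. Proof of Lemmas

*Proof of Lemma 2.* (i) Let $S,y,z$ be as in Definition 1. Since $y_e\ne0$, we have $e\in E_S$. We may take $y$ and $z$ rational, because the conditions on them, with all signs fixed, are rational linear equations and strict inequalities. Set $b_f=z_f/y_f$ if $f\ne e$ and $y_f\ne0$, and $b_f=1$ otherwise. Then $b\circ y=z+\alpha\mathbf 1_e$ for some $\alpha$. Since $z$ is orthogonal to every route of $S$, we have $\|y\|_b^2=\alpha y_e$, so $\alpha\ne0$. For every $d$,

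$$0=\langle J_Sd,y\rangle_b=\alpha\,(J_Sd)_e.$$

Hence row $e$ of $J_S$ vanishes for this rational $b$.

Conversely, suppose that row $e$ vanishes and $e\in E_S$. Let $y\in L_S$ be the vector with $\langle y,y'\rangle_b=y'_e$ for all $y'\in L_S$, and put $z=b\circ y-\mathbf 1_e$. Then $z$ is orthogonal to $L_S$ and to the range of $J_S$. The sum of these spaces contains every route of $S$, so $z$ is neutral. The vector $-\mathbf 1_e$ is not neutral, so $y\ne0$ and $y_e=\|y\|_b^2>0$. The signs of $y$ and $z$ agree outside $e$, as required.

(ii) Let $e$ lie on a route $r\in S\cap\mathcal R_i$. Set $b=1$ on $r$, and let the other slopes tend to infinity. Since $\|J_S\mathbf 1_i\|_b\le\|r\|_b$, the vectors $J_S\mathbf 1_i$ remain bounded and tend to zero outside $r$. Any limit point is supported on the simple path $r$ and has the same net outflow as $r$ at every vertex, so it equals $r$. Thus the rational function $(J_S)_{ei}$ is not identically zero, and it vanishes only on a null set. There are finitely many pairs $(S,e)$, which proves the first claim. The second follows from (i), continuity and compactness. □

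*Proof of Lemma 3.* Suppose that the network is series-parallel, and fix $S$ and $b$. By induction on the compositions, any nonempty union of routes is series-parallel. In particular, $E_S$ is. Every route within $E_S$ belongs to $S$, because each of its edges increases the distance from the origin by exactly its length.

By a second induction, $E_S$ carries a unit flow $x$ that is positive on every edge and gives all routes the same length under $b\circ x$. In a series composition we concatenate the two flows. In a parallel composition we mix them in inverse proportion to their route lengths. This flow is $b$-orthogonal to $L_S$, so it equals $J_S1$. By Lemma 2(i), there is no Wheatstone edge.

For the converse we use Chen et al. (2016, Theorem 3.5), also stated in Macault et al. (2022, Lemma 13). If every edge lies on a route and the network is not series-parallel, then it contains a route $r_0$ through distinct vertices $1,2,3,4$ in this order, a path from 1 to 3, and a path from 2 to 4. These two paths are vertex-disjoint and meet $r_0$ only at their endpoints.

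This subgraph has exactly three routes: $r_0$, the route $r_1$ through $1,2,4$, and the route $r_2$ through $1,3,4$. Give the segments 12, 23 and 34 length one, and the segments 13 and 24 length two. Give the rest of $r_0$ any positive lengths, and all other edges very large lengths. This shows that $S=\{r_0,r_1,r_2\}$ is a shortest-route family.

Choose rational slopes that sum to one on each of the segments 12, 13, 24 and 34. For $x=(r_1+r_2)/2$, all three routes have the same length under $b\circ x$. Hence $J_S1=x$, which vanishes on segment 23. Every edge $e$ of this segment is therefore a Wheatstone edge. Finally, (7) holds on any box $[\underline d,\bar d]$ with $Hd=(0,d/2,d/2)$ and $q^0=(\underline d/4)(2,-1,-1)$. □

*Proof of Lemma 4.* Since $C$ is quadratic,

$$C(w)-C(x)=\langle\nabla C(x),w-x\rangle+\|w-x\|_b^2/N,\qquad\nabla C(x)=a+2\,b\circ x/N.\tag{10}$$

At $x=x(n)$ the linear term is nonnegative on $X(n)$, which proves the first claim in (i).

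Let $S$ be the shortest-route family for the positive lengths $\nabla C(x(n))$. By optimality, any feasible route flow $q$ inducing $x(n)$ is supported on $S$. For integral $n$, round each coordinate of $q$ up or down while preserving the demands. The resulting load vector is within distance $c$ of $x(n)$ and makes the linear term in (10) zero. Hence $\min_{W(n)}C\le C(x(n))+c/N$, which proves (i).

For the same $S$, the vector $x(n)-J_Sn$ lies in $L_S$, and $\nabla C(x(n))$ is orthogonal to $L_S$. Thus $x(n)-J_Sn$ is the unique $v_S\in L_S$ with $2\langle v_S,y\rangle_b=-N\langle a,y\rangle$ for all $y\in L_S$. The map $x(\cdot)$ is continuous, because $X(n)$ is compact and varies continuously and the minimizer is unique. Along any segment it is therefore piecewise affine, with derivatives given by the maps $J_S$. These maps are uniformly bounded for $b\in[1/K,K]^E$. □

*Proof of Lemma 5.* We use Abbasi-Yadkori et al. (2011, Theorem 2). For least squares with regularizer one, predictable covariates and 1-sub-Gaussian noise, it states that, with probability at least $1-\delta$, at all times

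$$\|\hat\theta-\theta\|_V\le\|\theta\|_2+\sqrt{2\log(\sqrt{\det V}/\delta)}.$$

Apply it to the individual reports on each edge, with $\delta=1/(|E|T)$. Since $\|\phi\|_2^2\le2$, we have $\det V_e^t\le(\operatorname{tr}V_e^t/2)^2\le(1+NT)^2$ for $t\le T+1$. A union bound proves the first claim.

Completing the square gives $\sigma_e^t(w)^2=1/(V_e^t)_{11}+(\gamma_e^t)^2(w-u_e^t)^2$, which proves the second. For the third, use $\det V_e^{t+1}=(1+w_e^t\sigma_e^t(w_e^t)^2)\det V_e^t$ and $\min\{1,s\}\le2\log(1+s)$ for $s\ge0$, and sum over $t$. □

*Proof of Lemma 6.* Let $\delta_e=\ell_e-\tilde\ell_e$. In a clean stage, the Cauchy–Schwarz and triangle inequalities give

$$0\le\delta_e(w)\le2\beta\sigma_e(w),\qquad|\delta_e(w)-\delta_e(w')|\le2\beta\gamma_e|w-w'|.$$

By step 2 of the algorithm, $\Delta(w)\le\sum_eh'_e$, where $h_e'=w_e\delta_e(w_e)-w_e^*\delta_e(w_e^*)$. The number $h'_e$ satisfies (2) because $\delta_e\ge0$. It satisfies (3) because

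$$h_e'\le(w_e-w_e^*)_+\,\delta_e(w_e)+\min\{w_e,w_e^*\}\big(\delta_e(w_e)-\delta_e(w_e^*)\big).$$

Since $\Delta(w)\le2K|E|N$, we may take $h_e=\min\{(h_e')_+,\,2K|E|N\}$. □

*Proof of Lemma 9.* We first prove a counting bound, valid for any positive intercepts. Let $Q\subseteq D_N$ be a product of integer intervals with at least $m$ points each, and let $\Gamma\subset(0,\infty)$ be an interval of length $|\Gamma|$. Then

$$|\{n\in Q:x_e(n)\in\Gamma\}|\le c\,(|\Gamma|+1)\,|Q|/m.\tag{11}$$

Indeed, by Lemma 4(ii), each such $n$ satisfies $(J_Sn+v_S)_e\in\Gamma$ for some $S$ with $e\in E_S$. For each such $S$, choose $i$ with $|(J_S)_{ei}|\ge\kappa_0$. Every line in direction $i$ contains at most $|\Gamma|/\kappa_0+1$ integral solutions, and $Q$ is covered by at most $|Q|/m$ such lines. Summing over $S$ proves (11).

Now let $m=\lfloor\alpha u\rfloor$ for a small constant $\alpha>0$, and let $u_0\ge2/\alpha$. Since $u\le N$, we can partition $D_N$ into boxes with between $m$ and $2m$ points on each side. By the Lipschitz property, $x_e$ varies by at most $u/4$ on each box if $\alpha$ is small enough.

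Consider a box containing a point with $|x_e-u|\le\eta u$. All its points satisfy $|x_e-u|\le u/2$. By (11), the fraction of them with $|x_e-u|\le\eta u$ is at most $c(2\eta u+1)/m$. This is at most $1/2$ if $\eta$ is small and $u_0$ is large. Hence the second event in the lemma contains at least as many points as the first. The probabilities of any two points differ by a factor of at most $K^2$. □

*Proof of Lemma 10.* By Markov's inequality, the event $\Delta(w)>1/N$ contributes at most $N\,\mathbb E\Delta(w)$. On its complement, Lemma 4(i) gives $|w_e-x_e|\le c$ and $C(w)-C(x)<c_1/N$ for a constant $c_1$.

Lower $a_e$ by $c_1/N$, which leaves it positive for large $N$. Let $C'$ and $x'(n)$ be the resulting total cost and fractional optimum. By Lemma 4(i) and $C'(x')\le C'(x)$,

$$(x_e'-x_e)^2/(KN)\le C(x')-C(x)\le c_1(x_e'-x_e)/N.$$

Hence $|x_e'-x_e|\le Kc_1$.

Suppose that $\Delta(w)\le1/N$ and $w_e=j\ge1$. Then $C'(w)<C(x)$, whereas every $v\in X(n)$ with $v_e=0$ has $C'(v)=C(v)\ge C(x)$. Therefore $x_e'>0$, and also $|x_e'-j|\le c$. Apply (11) to $x'$ with $Q=D_N$. It shows that $\Pr(\Delta(w)\le1/N,\ w_e=j)\le c/N$. Dividing by $j$ and summing over $1\le j\le N$ completes the proof. □

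*Proof of Lemma 11.* The space $L_S$ is spanned by differences of two routes of $S$ that serve the same pair. Hence there is $p\in\mathbb Z^S$ with $Pp=0$ such that $y=Ap$ has $y_e=1$. Consider the lattice

$$\Lambda=\{Ap':p'\in\mathbb Z^S,\ Pp'=0\}\subseteq\mathbb Z^E$$

with the norm $\|\cdot\|_b$. For each integer $k$, consider the set of $\alpha\in[0,1]$ for which some lattice point nearest to $\alpha y$ has $e$-coordinate $k$. These sets are closed and cover $[0,1]$. Finitely many are nonempty, including those for $k=0$ and $k=1$. By connectedness, two of them intersect. Thus some $\alpha y$ has nearest lattice points $Ap^-$ and $Ap^+$, with $p^\pm\in\mathbb Z^S$, $Pp^\pm=0$ and $(Ap^-)_e<(Ap^+)_e$. These choices do not depend on $N$.

Round $Nq^0$ to $p^0\in\mathbb Z^S$ with $Pp^0=0$ and $\|p^0-Nq^0\|_\infty\le1$. Let $\lambda>0$ be edge lengths that define $S$, and set

$$v=Ap^0+\alpha y,\qquad a=M\lambda-2\,b\circ v/N.$$

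Since $v/N$ is bounded, $a\in[1/c,c]^E$ for a large constant $M$.

For $n\in ND'$, the vector $x=J_Sn+v$ is induced by the route flow $Hn+p^0+\alpha p$. By (7), this flow is at least $N/c$ on every route of $S$. Moreover,

$$\nabla C(x)=M\lambda+2\,b\circ J_Sn/N.$$

Under these lengths, routes of $S$ serving the same pair are equally long, because $J_Sn$ is $b$-orthogonal to $L_S$. If $M$ is large, every other route of that pair is longer by at least one. Hence $x=x(n)$, which proves (i).

Let $D^*$ consist of the points of $ND'$ whose coordinates are multiples of a fixed common denominator of $H$. Then $|D^*|\ge|D_N|/c$. For $n\in D^*$ and $0\le j\le N/c$, set

$$w^\pm=A\,(Hn+p^0+p^\pm\pm jp).$$

These route flows are integral and nonnegative, so $w^\pm\in W(n)$. We have $w^\pm-x=Ap^\pm-\alpha y\pm jy$, which gives the last two inequalities in (ii). By (10),

$$C(w^\pm)-C(x)=\|Ap^\pm-\alpha y\pm jy\|_b^2/N.\tag{12}$$

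This proves $\Delta(w^\pm)\le cj^2/N$ for $j\ge1$.

For $j=0$, we must show that both strategies are optimal in $W(n)$. If $w\in W(n)$ uses only routes of $S$, then $w-x\in\Lambda-\alpha y$. By (10) and the choice of $p^\pm$, it follows that $C(w)\ge C(w^\pm)$. If $w$ uses another route, then (10) gives $C(w)-C(x)\ge1$, which exceeds (12) for large $N$. □
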